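\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\Di{{\mathrm{Diam}}}
\def\Var{{\mathrm{Var}}}
\def\Cov{{\mathrm{Cov}}}
\def\ccA{{\cal A}}
\def\ccM{{\cal M}}
\def\ccQ{{\cal Q}}
\def\ccR{{\cal R}}
\def\va{\varepsilon}
\def\ra{\rightarrow}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf The path of the argument maximum and a minimax formula for Gaussian suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We reveal the values of a centered Gaussian process one at a time, in a fixed order, and ask how far the
argument maximum travels. Whatever the order, the expected sum of its squared steps in the canonical distance
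is $(\E\sup X)^2$, up to an error of the size of the squared diameter times a logarithm. It follows that on a
finite index set $(\E\sup X)^2$ is, with the same error, the value of a matrix game whose entries are sums of
squared distances. On every finite metric space the square root of this value is comparable with the
majorizing measure functional. We also show that for sample bounded processes the path of the argument maximum
has finite $p$-variation for all $p>2$, and that this can fail for $p=2$.
\end{abstract}

\section{Introduction}\label{sect1}

Let $X(t)$, $t\in T$ be a centered Gaussian process, where $T$ is finite or countable and has at least two
points. We identify points that carry the same random variable, so that
$$
d(s,t)=(\E(X(s)-X(t))^2)^{1/2}
$$
is a metric, and we write
$$
W=\E\sup_{t\in T}X(t),\qquad \Delta=\Di(T,d).
$$
The process is sample bounded exactly when $W<\infty$. The letter $K$ stands for universal constants, not
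necessarily equal to each other.
\smallskip

\noindent
For probability measures $\mu,\nu$ on a metric space $(T,\rho)$ with closed balls $B(t,\va)$ put
$$
\ccM(\mu,\nu)=\int_T\int_0^\infty\sqrt{\ln(1/\mu(B(t,\va)))}\,d\va\,\nu(dt),\qquad
\gamma(T,\rho)=\inf_\mu\sup_{t\in T}\ccM(\mu,\delta_t).
$$
The theorem of Fernique \cite{Fer} and Talagrand \cite{Tal0} says that
\begin{equation}\label{mmt}
K^{-1}\gamma(T,d)\ls W\ls K\gamma(T,d).
\end{equation}
Bednorz \cite{Bed} approaches (\ref{mmt}) through the almost surely unique point $\tau_F$ at which $X$ attains
its maximum on a finite set $F$, and through its law $\mu_F$. He shows that $\E\max_FX$ is comparable with
$\ccM(\mu_F,\mu_F)$, and for continuous processes he passes to cluster points of $\mu_{F_n}$ along increasing
sets $F_n$. He also proves that $\gamma$ is comparable with the conjugate quantity
$\sup_\mu\inf_t\ccM(\mu,\delta_t)$, by finding a measure for which $\ccM(\mu,\delta_t)$ does not depend on $t$.
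\smallskip

\noindent
Our question is what happens on the way to the limit: how far does $\tau_{F_n}$ travel while $F_n$ grows? Fix an
enumeration $t_1,t_2,\ldots$ of $T$ and let
$$
F_n=\{t_1,\ldots,t_n\},\qquad \tau_n=\tau_{F_n},\qquad M_n=X(\tau_n),\qquad
Q=\sum_{n\gs2}d(\tau_{n-1},\tau_n)^2.
$$
We call $t_n$ a record if $\tau_n=t_n$. The mean of $Q$ is a linear function of the measures $\mu_{F_n}$. Indeed,
$\P(\tau_{n-1}=s,\tau_n=t_n)=\mu_{F_{n-1}}(s)-\mu_{F_n}(s)$ for $s\in F_{n-1}$, and so
\begin{equation}\label{series}
\E Q=\sum_{n\gs2}\int_Td(s,t_n)^2\,(\mu_{F_{n-1}}-\mu_{F_n})(ds).
\end{equation}
For $N$ independent variables of variance $1/2$, $Q+1$ is the number of records, whose mean is
$1+\frac12+\ldots+\frac1N$, see R\'enyi \cite{Ren}. For dependent variables the record probabilities are orthant
probabilities \cite{FKP}, and they depend strongly on the enumeration. Nevertheless there is an invariant.

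\begin{theo}\label{theo1}
If $T$ is finite, then for every enumeration
$$
\E Q-\E\sum_{n\gs2}(M_n-M_{n-1})^2=\E(\max_{t\in T}X(t))^2-\int_T\E X(t)^2\,\mu_T(dt).
$$
\end{theo}

\noindent
The subtracted terms on both sides turn out to be small. In Section \ref{sect3} we prove Theorem \ref{theo1} and
deduce the answer to our question.

\begin{theo}\label{theo2}
If $\Delta<\infty$, then for every enumeration of $T$
\begin{equation}\label{main}
W^2-\tfrac12\Delta^2\ls\E Q\ls W^2+2\Delta^2(1+\ln_+(W/\Delta)).
\end{equation}
In particular $X$ is sample bounded if and only if $\Delta<\infty$ and the series (\ref{series}) converges for
one, equivalently for every, enumeration.
\end{theo}

\noindent
The logarithm is necessary, as the independent case shows. Since $W^2$ has coefficient one on both sides of
(\ref{main}), we can turn the theorem into a metric formula for $W$ which, unlike (\ref{mmt}), loses no constant
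factor.
\smallskip

\noindent
Let $(T,\rho)$ be a finite metric space. A ranking is a bijection $\pi:T\ra\{1,\ldots,|T|\}$. Given two rankings,
call $t$ undominated if there is no $s$ with $\pi(s)<\pi(t)$ and $\pi'(s)<\pi'(t)$. List the undominated points
as $p_0,\ldots,p_r$ by increasing $\pi$ and put
$$
q(\pi,\pi')=\sum_{i=1}^r\rho(p_{i-1},p_i)^2.
$$
Exchanging the rankings reverses the list, so $q$ is symmetric. For a probability measure $\alpha$ on rankings let
$\ccQ(\alpha,\pi)=\sum_{\pi'}q(\pi,\pi')\alpha(\pi')$. By the symmetry and von Neumann's minimax theorem we may
define
\begin{equation}\label{game}
\ccR(T,\rho)=\min_\alpha\max_\pi\ccQ(\alpha,\pi)=\max_\alpha\min_\pi\ccQ(\alpha,\pi).
\end{equation}
This is the value of the game in which each of two players ranks $T$ and one pays $q$ to the other. No Gaussian
variable enters its definition. Section \ref{sect4} contains the proofs of the next two results.

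\begin{theo}\label{theo3}
For a centered Gaussian process on a finite set $T$
$$
W^2-\tfrac12\Delta^2\ls\ccR(T,d)\ls W^2+2\Delta^2(1+\ln_+(W/\Delta)).
$$
Moreover $W=\lim_{m\ra\infty}m^{-1}\sqrt{\ccR(T^m,d_m)}$, where $d_m(s,t)^2=\sum_{i=1}^md(s_i,t_i)^2$.
\end{theo}

\begin{theo}\label{theo4}
For every finite metric space $(T,\rho)$
$$
K^{-1}\gamma(T,\rho)\ls\sqrt{\ccR(T,\rho)}\ls K\gamma(T,\rho).
$$
\end{theo}

\noindent
Thus $\sqrt{\ccR}$ is a version of the majorizing measure functional which is equal to its own conjugate. For
Gaussian processes with $\Delta\ls1$, even the difference $\sqrt{\ccR}-W$ tends to zero as $W\ra\infty$. The part
of the equalizing measure of \cite{Bed} is played, approximately, by the law of the ranking of $T$ according to
$X$. The proof of Theorem \ref{theo4} uses Talagrand's results, so it is not a new proof of (\ref{mmt}). None of
our other theorems depends on (\ref{mmt}).
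\smallskip

\noindent
The sum $Q$ sees only consecutive steps. To control the whole path, let $J_\va(a_n)$ be the number of
$\va$-jumps of a sequence $(a_n)$ in a metric space. This is the supremum of those $m$ for which there are
$i_1<j_1\ls i_2<\ldots\ls i_m<j_m$ such that each $a_{i_l}$ is at distance at least $\va$ from $a_{j_l}$. In Section
\ref{sect5} we show that $(\tau_n)$ obeys analogues of the variation inequality of L\'epingle \cite{Lep} and of the
jump inequality of Pisier--Xu \cite{PX} and Bourgain \cite{Bou} for martingales.

\begin{theo}\label{theo5}
If $X$ is sample bounded, then for every enumeration, $\va>0$ and $p>2$
$$
\E J_\va(\tau_n)\ls K\frac{W^2}{\va^2},\qquad
\E\sup_{n_0<n_1<\ldots}\sum_ld(\tau_{n_{l-1}},\tau_{n_l})^p\ls\frac{Kp}{p-2}\Delta^{p-2}W^2.
$$
\end{theo}

\noindent
Along a deterministic subsequence the exponent $p=2$ is allowed (Corollary \ref{cor1}). With the supremum inside it
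is not, even for a linear process on the plane. The example is built in Section \ref{sect6}.

\begin{theo}\label{theo6}
There is a bounded sequence $(t_n)$ in $\R^2$ such that for $X(t)=\langle g,t\rangle$, with $g$ a standard Gaussian
vector,
$$
\sup_{n_0<n_1<\ldots}\sum_ld(\tau_{n_{l-1}},\tau_{n_l})^2=\infty\quad\mbox{almost surely.}
$$
\end{theo}

\noindent
The closest work known to us is that of Ota \cite{Ota}. His Theorem 2.2 is an exact identity containing the squared
increments of a running maximum, when the index set is ordered by an independent copy of the process plus a drift.
He uses it to obtain sharp bounds on the diameter of the set of near-maximizers. Our identity holds for every order
and concerns the steps of the location. Rotating two independent copies, as we do in Section \ref{sect5}, is the
main device of \cite{Ota} and of the earlier paper \cite{CDD}.
\smallskip

\noindent
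Pathak and Zhivotovskiy \cite{PZ} and Zadik \cite{Zad} express $W$ exactly as an integral of squared errors of a
penalized maximizer. There the penalty varies and the set is fixed. Passing to powers of $T$ to remove lower order
terms is an idea used in this subject by Liu \cite{Liu}. Finally, for $T\subset\{0,1\}^n$ records are the Pareto
optima for one random linear criterion and one arbitrary criterion. Beier, R\"oglin and V\"ocking \cite{BRV} bound
their expected number by $O(n^2)$ for a wide class of coefficient laws. In the Gaussian case $Q$ is the total number
of bits changed between successive optima, and Theorem \ref{theo2} gives $\E Q=n^2/(2\pi)+O(n\ln n)$ for every
ordering of the full cube.

\section{Gaussian tools}\label{sect2}

When $T$ is finite we regard it as a subset of $\R^N$ with $X(t)=\langle g,t\rangle$, where $g$ is a standard
Gaussian vector. Then $d(s,t)=|s-t|$, and $M_F=\max_FX$ is a Lipschitz function of $g$ with $\nabla M_F=\tau_F$
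almost everywhere. We need two standard formulas (see e.g. \cite{BGH}).

\begin{lema}\label{lem1}
Let $u,v$ be locally Lipschitz functions on $\R^N$ whose gradients have polynomial growth, and let $g'$ be an
independent copy of $g$. Then for $t\in\R^N$
\begin{align}
&\E u(g)\langle g,t\rangle=\E\langle\nabla u(g),t\rangle,\label{parts}\\
&\Cov(u(g),v(g))=\int_0^1\E\langle\nabla u(g),\nabla v(rg+\sqrt{1-r^2}g')\rangle\,dr.\label{cov}
\end{align}
\end{lema}

\noindent
Formula (\ref{cov}) implies the Poincar\'e inequality $\Var\,u(g)\ls\E|\nabla u(g)|^2$. Looking at two points we get
$\Delta\ls\sqrt{2\pi}W$. Since $\max_TX-\min_TX$ is a $\Delta$-Lipschitz function of $g$ with mean $2W$, it follows
that
\begin{equation}\label{osc}
\E(\max_TX-\min_TX)^2\ls4W^2+\Delta^2\ls11W^2.
\end{equation}

\section{The record identity}\label{sect3}

For a nonempty finite set $F\subset\R^N$ define
$$
V(F)=\E M_F^2-\E|\tau_F|^2.
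$$
Note that $V$ vanishes on one-point sets. This quantity is classical. By Cauchy's formula $\pi V(F)$ is the mean area
of the planar convex hull spanned by two independent copies of $X$ on $F$ (compare \cite{RMC}), that is, the second
intrinsic volume of the convex hull of $F$. We will not use this interpretation.

\begin{prop}\label{prop1}
For finite sets $\emptyset\neq F\subset G$
$$
\E|\tau_G-\tau_F|^2\ls V(G)-V(F)+\E(M_G-M_F)^2,
$$
with equality if $G\setminus F$ is a single point.
\end{prop}
\begin{proof}
Let $f=M_G-M_F\gs0$, so that $\nabla f=\tau_G-\tau_F$. Apply the formula
$2\langle a-b,a\rangle=|a-b|^2+|a|^2-|b|^2$ both to $\tau_G,\tau_F$ and to $M_G,M_F$. The assertion becomes
\begin{equation}\label{step}
\E\langle\nabla f,\tau_G\rangle\ls\E fM_G,
\end{equation}
with equality when one point is added.
\smallskip

\noindent
Suppose that $G=F\cup\{t\}$. Outside the event $\{\tau_G=t\}$ both $f$ and $\nabla f$ vanish almost surely. Hence by
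(\ref{parts})
$$
\E\langle\nabla f,\tau_G\rangle=\E\langle\nabla f,t\rangle=\E fX(t)=\E fM_G.
$$
For a general $G$ let $S=\beta^{-1}\ln\sum_{t\in G}e^{\beta\langle g,t\rangle}$, where $\beta>0$. This function of $g$
is smooth and convex, and $\nabla S$ lies in the convex hull of $G$. Applying (\ref{parts}) to each $f\partial_iS$ we
get
$$
\E\langle\nabla f,\nabla S\rangle=\E f\,(\langle g,\nabla S\rangle-\mathrm{tr}\,\nabla^2S)\ls\E fM_G.
$$
As $\beta\ra\infty$, $\nabla S$ tends to $\tau_G$ almost surely and boundedly, which gives (\ref{step}).
\end{proof}

\noindent
Summing the equality case over the pairs $F_{n-1}\subset F_n$ we obtain, for finite $T$,
\begin{equation}\label{ident}
\E Q=V(T)+\sum_{n\gs2}\E(M_n-M_{n-1})^2.
\end{equation}
This is Theorem \ref{theo1}. We now estimate the two terms on the right. In the next two lemmas $T$ is finite and
$\Delta$ may be any upper bound for its diameter.

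\begin{lema}\label{lem2}
We have $W^2-\frac12\Delta^2\ls V(T)\ls W^2$.
\end{lema}
\begin{proof}
By definition $V(T)=W^2+\Var M_T-\E|\tau_T|^2$, so the upper bound is the Poincar\'e inequality. By Bessel's
inequality and (\ref{parts}), $\Var M_T\gs|\E M_Tg|^2=|\E\tau_T|^2$. It remains to note that
$$
\E|\tau_T|^2-|\E\tau_T|^2=\frac12\int_T\int_T|s-t|^2\mu_T(ds)\mu_T(dt)\ls\frac12\Delta^2.
$$
\end{proof}

\noindent
The second lemma expresses the fact that a record at a high level $z$ is broken only by about $\Delta^2/z$.

\begin{lema}\label{lem3}
We have $\sum_{n\gs2}\E(M_n-M_{n-1})^2\ls2\Delta^2(1+\ln_+(W/\Delta))$.
\end{lema}
\begin{proof}
Let $w_n=\E M_n$, so that $0=w_1\ls w_2\ls\ldots\ls W$. Fix $n\gs2$ and put $u=X(t_n)-M_{n-1}$ and
$f=u_+=M_n-M_{n-1}$. Then
$$
\E u=-w_{n-1},\qquad\E f=w_n-w_{n-1},\qquad|\nabla u|\ls\Delta,\qquad|\nabla f^2|\ls2\Delta f.
$$
Therefore by (\ref{cov})
$$
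\E f^3+w_{n-1}\E f^2=\Cov(u,f^2)\ls2\Delta^2\E f.
$$
We use this twice. Since $\E f^3\gs\E f\,\E f^2$, it gives $w_n\E f^2\ls2\Delta^2\E f$. Since
$(\E f^2)^2\ls\E f\,\E f^3$, it also gives $\E f^2\ls\sqrt2\Delta\E f$. Consequently
$$
\E f^2\ls\frac{2\Delta^2(w_n-w_{n-1})}{\max(\Delta,w_n)}\ls2\Delta^2\int_{w_{n-1}}^{w_n}\frac{dz}{\max(\Delta,z)},
$$
and we sum over $n$.
\end{proof}

\noindent
For finite $T$, (\ref{main}) follows from (\ref{ident}) and Lemmas \ref{lem2} and \ref{lem3}. For countable $T$ we apply
them to $F_n$, keeping $\Delta=\Di(T)$, and use monotone convergence. Since $W<\infty$ implies $\Delta<\infty$, the
criterion for sample boundedness follows as well, and Theorem \ref{theo2} is proved.

\begin{coro}\label{cor1}
If $G_1\subset G_2\subset\ldots$ are nonempty finite subsets of $T$, then
$$
\sum_{n\gs2}\E\,d(\tau_{G_{n-1}},\tau_{G_n})^2\ls12W^2.
$$
In particular $\E Q\ls12W^2$.
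\end{coro}
\begin{proof}
We may assume that there are finitely many sets and, by adding a term, that $G_1$ is one point. Sum the inequalities
of Proposition \ref{prop1}. The terms with $V$ contribute at most $W^2$ by Lemma \ref{lem2}. The others contribute at
most $11W^2$ by (\ref{osc}), because the increments of the maximum are nonnegative.
\end{proof}

\noindent
Let us see how precise Theorem \ref{theo2} is. For $N$ independent variables of variance $1/2$ we have $\Delta=1$ and
$\E Q=\ln N+O(1)$. The classical expansion of the expected maximum gives $W^2=\ln N-\frac12\ln\ln N+O(1)$. Hence
$$
\E Q-W^2=\ln W+O(1),
$$
so the upper error term in (\ref{main}) has the right order. The lower bound in (\ref{main}) implies that every
centered Gaussian sequence with $\Delta<\infty$ has on average at least $W^2/\Delta^2$ records. The same example shows
that this is asymptotically sharp.
\smallskip

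\noindent
In the criterion for boundedness one cannot replace $\E Q<\infty$ by $Q<\infty$ almost surely. Take independent standard
Gaussian variables $g_0,g_{m,i}$. Start with $g_0,-g_0$, and then for $m=1,2,\ldots$ list the block
$$
2^{-m}(j/L_m)g_{m,i},\qquad1\ls j\ls L_m,\quad1\ls i\ls N_m,
$$
in the lexicographic order of $(j,i)$. Here $\Delta=2$, and we choose $N_m$ so large that the process is unbounded. Let
$i^*$ maximize $g_{m,i}$. A record in block $m$ with $i\neq i^*$ requires $g_{m,i}>0$ and
$$
L_m|g_0|/g_{m,i^*}<j<g_{m,i^*}/(g_{m,i^*}-g_{m,i}).
$$
For large $L_m$ the probability of such a record is below $2^{-m}$. So almost surely, for all large $m$, the steps inside
block $m$ go monotonically along one ray and contribute at most $4^{-m}$ to $Q$. Each block is entered and left at most
once, and a step from block $m$ to block $m'$ contributes at most $4^{-m}+4^{-m'}$. Thus $Q<\infty$ almost surely.

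\section{The duality principle}\label{sect4}

We first prove Theorem \ref{theo3}. Let $\pi_X$ rank $T$ by decreasing values of $X$, and let $\alpha_X$ be its law. Any
ranking $\pi$ defines an enumeration by $\pi(t_n)=n$. The point $t_n$ is undominated for $(\pi,\pi_X)$ exactly when no
earlier point has a larger value of $X$, that is, when $t_n$ is a record. Therefore
$$
q(\pi,\pi_X)=Q,\qquad\ccQ(\alpha_X,\pi)=\E Q.
$$
The measure $\alpha_X$ can be used in both expressions in (\ref{game}), whence
\begin{equation}\label{both}
\min_\pi\ccQ(\alpha_X,\pi)\ls\ccR(T,d)\ls\max_\pi\ccQ(\alpha_X,\pi).
\end{equation}
By Theorem \ref{theo2} both ends lie in the required interval. In particular
$$
|\sqrt{\ccR(T,d)}-W|\ls\frac{2\Delta^2}{W}(1+\ln_+(W/\Delta)).
$$
Apply this to the process $\sum_{i=1}^mX_i(s_i)$, $s\in T^m$, where the $X_i$ are independent copies of $X$. Its canonical
distance is $d_m$, its diameter is $\sqrt m\Delta$ and its expected maximum is $mW$. We get
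$\sqrt{\ccR(T^m,d_m)}=mW+O(\ln m)$, which finishes the proof of Theorem \ref{theo3}.
\smallskip

\noindent
For independent identically distributed variables the two ends of (\ref{both}) coincide. So the example in Section
\ref{sect3} shows that the logarithm is needed in Theorem \ref{theo3} too. To pass to general metric spaces we use three
elementary properties.

\begin{lema}\label{lem4}
Let $\rho,\rho'$ be metrics on a finite set $T$.
\begin{enumerate}
\item If $\rho\ls c\rho'$, then $\ccR(T,\rho)\ls c^2\ccR(T,\rho')$.
\item If $\emptyset\neq S\subset T$, then $\ccR(S,\rho)\ls\ccR(T,\rho)$.
\item $\ccR(T,\rho)\gs\frac12\Di(T,\rho)^2$.
\end{enumerate}
\end{lema}
\begin{proof}
The first claim holds because the undominated points do not depend on the metric. For the second, take a measure on
rankings of $S$ that attains the max--min in (\ref{game}), and extend each ranking by placing $T\setminus S$ last. Whatever
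the other ranking of $T$ is, a point of $S$ can now be dominated only by a point of $S$, and the undominated points of $S$
are consecutive in the list. So the payoff is at least the payoff for the two rankings restricted to $S$. Finally, on two
points $s,t$ the payoff is $0$ for equal rankings and $\rho(s,t)^2$ for different ones. The value is then $\rho(s,t)^2/2$,
and the third claim follows from the second.
\end{proof}

\noindent
Theorem \ref{theo3} and the third claim give $W^2\ls2\ccR(T,d)$. From (\ref{both}) and Corollary \ref{cor1} we have
$\ccR(T,d)\ls12W^2$. By (\ref{mmt}) this proves Theorem \ref{theo4} for finite subsets of a Hilbert space. It therefore
holds for finite ultrametric spaces, which embed isometrically in a Hilbert space. For an arbitrary finite metric space we
use two results of Talagrand.
\begin{itemize}
\item[(a)] There are $S\subset T$ and an ultrametric $u$ on $S$ such that $\rho\ls u\ls K\rho$ on $S$ and
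$\gamma(T,\rho)\ls K\gamma(S,\rho)$. See \cite{Tal0}, or Section 1.1.1 of \cite{MN}.
\item[(b)] Up to universal factors, $\gamma(T,\rho)$ equals $\inf\sup_t\sum_{n\gs0}2^{n/2}\Di(A_n(t),\rho)$. The infimum is
over increasing sequences of partitions with $|\ccA_0|=1$ and $|\ccA_n|\ls2^{2^n}$, and $A_n(t)$ is the element of $\ccA_n$
containing $t$. See \cite{Tal1,Tal2}.
\end{itemize}
By (a), the ultrametric case and Lemma \ref{lem4},
$$
\gamma(T,\rho)\ls K\gamma(S,u)\ls K\sqrt{\ccR(S,u)}\ls K\sqrt{\ccR(T,\rho)}.
$$
For the converse take partitions that are optimal in (b) up to a factor $2$. For $s\neq t$ let $u(s,t)$ be the
$\rho$-diameter of the smallest element of $\bigcup_n\ccA_n$ that contains both points. This is an ultrametric on $T$. It
satisfies $u\gs\rho$ and $\Di(A,u)\ls\Di(A,\rho)$ for $A\in\ccA_n$, so $\gamma(T,u)\ls K\gamma(T,\rho)$ by (b). Hence
$$
\sqrt{\ccR(T,\rho)}\ls\sqrt{\ccR(T,u)}\ls K\gamma(T,u)\ls K\gamma(T,\rho),
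$$
and Theorem \ref{theo4} is proved.

\section{Jumps of the argument maximum}\label{sect5}

Here we prove Theorem \ref{theo5}. A long jump may be made of many short steps, and then it contributes little to $Q$.
However, a record remains a record when other points are deleted. In the plane we can delete a grid of strips and so
force a long step.

\begin{lema}\label{lem5}
Let $T\subset\R^2$ be a finite enumerated set of diameter $D$, and let $X(t)=\langle g,t\rangle$. Then
$\E J_\va(\tau_n)\ls KD^2/\va^2$.
\end{lema}
\begin{proof}
Put $a=\va/5$. Let $U$ be uniform on $[0,4a]^2$ and independent of $g$, and let
$$
S=T\cap(U+[0,3a]^2+4a\Z^2),
$$
with the order inherited from $T$. Write $Q_S$ for the corresponding sum of squared steps, with $Q_S=0$ if $|S|\ls1$. The
expected maximum over any nonempty subset of $T$ is at most $D\,\E|g|\ls\sqrt2D$. So Corollary \ref{cor1}, applied for
fixed $U$, gives $\E Q_S\ls24D^2$.
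\smallskip

\noindent
Now fix $g$ and a family of $J_\va(\tau_n)$ jumps. Their endpoints are records of $T$, and the ranges of indices between
the two endpoints of different jumps do not overlap. Two given points both belong to $S$ with probability at least $1/4$,
since in each coordinate the probability is at least $1/2$. Suppose this happens for the endpoints of a jump. Then they are
records of $S$, and they lie in different squares because $3\sqrt2a<\va$. Between them the argument maximum on $S$ must
make a step of length at least $a$. Therefore $\E_UQ_S\gs a^2J_\va(\tau_n)/4$, and the lemma follows.
\end{proof}

\noindent
The general case reduces to the planar one. By monotone convergence we may assume that $T$ is finite. Let $X'$ be an
independent copy of $X$ and put $Z(t)=(X(t),X'(t))\in\R^2$. These points are almost surely distinct, and by (\ref{osc})
$$
\E\,\Di(Z(T))^2\ls22W^2.
$$
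Let $\xi$ be a standard Gaussian vector in $\R^2$, independent of $Z$, and let $\sigma_n$ maximize
$\langle\xi,Z(t)\rangle$ over $F_n$. Lemma \ref{lem5}, applied for fixed $Z$, gives
\begin{equation}\label{plane}
\E J_{\va/2}(Z(\sigma_n))\ls KW^2/\va^2.
\end{equation}
Now fix $\xi$ instead, and let $O$ be the rotation taking $\xi/|\xi|$ to $(1,0)$. The process $OZ$ has the law of $Z$, the
point $\sigma_n$ maximizes its first coordinate on $F_n$, and rotations do not change the number of jumps. So the left side
of (\ref{plane}) equals $\E J_{\va/2}(Z(\tau_n))$, which is at least $\E J_{\va/2}(X'(\tau_n))$.
\smallskip

\noindent
Finally fix $X$ and a family of $J_\va(\tau_n)$ jumps. If $d(s,t)\gs\va$, then $|X'(s)-X'(t)|\gs\va/2$ with probability at
least $1/2$. Hence
$$
\E J_{\va/2}(X'(\tau_n))\gs\tfrac12\E J_\va(\tau_n),
$$
which proves the first inequality of Theorem \ref{theo5}. For the second, sort the increments by size. For every
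subsequence
$$
\sum_ld(\tau_{n_{l-1}},\tau_{n_l})^p\ls\sum_{k\gs1}(2^{1-k}\Delta)^pJ_{2^{-k}\Delta}(\tau_n).
$$
The mean of the right side is at most $K\Delta^{p-2}W^2/(1-2^{2-p})$, and Theorem \ref{theo5} follows.
\smallskip

\noindent
As a by-product, the argument maximum converges, with no assumption of continuity. For continuous processes on compact
sets this is a well known consequence of the uniqueness of the maximizer \cite{KP}. See also \cite{Tsi} for maximum
likelihood estimators on sets where the process is bounded.

\begin{coro}\label{cor2}
Let $X$ be sample bounded, and let $G_1\subset G_2\subset\ldots$ be nonempty finite sets with union $T$. Then $\tau_{G_n}$
converges almost surely in the completion of $(T,d)$. Two such sequences of sets give almost surely the same limit.
\end{coro}
\begin{proof}
For a suitable enumeration each $G_n$ is one of the sets $F_k$. By Theorem \ref{theo5}, $J_\va(\tau_k)$ is almost surely
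finite for all $\va>0$, so $(\tau_k)$ is a Cauchy sequence. Given two sequences of sets, we can form a third increasing
sequence whose terms are taken alternately from the two and exhaust $T$. Its limit agrees with both limits.
\end{proof}

\section{The planar example}\label{sect6}

It remains to prove Theorem \ref{theo6}. In this section ties are resolved in favor of the earliest point. We allow repeated
points, since deleting the repetitions does not affect the variation of the path.
\smallskip

\noindent
Let $A$ be a finite sequence of points $(x,y)$ in the plane. For $\theta\in\R$ let $x_n(\theta)$ be the abscissa of the point
that maximizes $y+\theta x$ among the first $n$ points. Put
$$
v_A(\theta)=\max_{n_0<n_1<\ldots}\sum_l(x_{n_l}(\theta)-x_{n_{l-1}}(\theta))^2.
$$
This is a step function of $\theta$ with finitely many pieces. Under affine maps that preserve the upward direction, its
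integral scales like area. The idea is to use the same area many times, each time for different slopes.

\begin{lema}\label{lem6}
For every $C$ there is a finite sequence $A$ in $[0,1]^2$ with $\int_{-1}^1v_A(\theta)\,d\theta\gs C$.
\end{lema}
\begin{proof}
Call $C\gs0$ attainable if for arbitrarily large $H$ there is a finite sequence $A$ in $[0,1]\times[0,H]$ with
$\int_{-2}^2v_A\gs CH$. Dividing the ordinates by $H\gs2$ turns $v_A(\theta)$ into $v_A(H\theta)$ and gives a sequence as in
the lemma. Zero is attainable, so it suffices to show that if $C$ is attainable, then so is $C+1/3$. Fix such $A$ and
$H\gs2$, and let $h=1/m$ for an integer $m\gs2$.
\smallskip

\noindent
Consider the tents
$$
D(L,R)=\{(x,y):\;0\ls x\ls1,\;y\ls L+x,\;y\ls R+1-x\}.
$$
The apex has abscissa $a=(1+R-L)/2$. We start from $(L,R)=(0,1/2)$. A cycle has two phases: first $L$ is raised by $1$ in
$m$ equal steps, and then $R$ is raised in the same way. During a cycle $a$ moves from $3/4$ to $1/4$ and back. We perform
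$P$ cycles and build a sequence $B$, which begins with the initial apex and always lies in the current tent.
\smallskip

\noindent
In a step from $L$ to $L+h$ the abscissa of the apex changes from $a$ to $a'=a-h/2$. Put $b=h/(H+7)$. We append to $B$ the
image of $A$ under
$$
(x,y)\mapsto(a'x,\;L+a'x+b(y+7)),
$$
which lies in the new tent, and then we append the new apex. The steps that raise $R$ are the mirror images of these under
$x\mapsto1-x$. The final sequence $B$ lies in $[0,1]\times[0,P+1]$.
\smallskip

\noindent
If $|\theta|<1/2$, the only maximizer of $y+\theta x$ on a tent is its apex. So each phase moves the abscissa of the argument
maximum by $1/2$, and
\begin{equation}\label{coarse}
\int_{|\theta|<1/2}v_B(\theta)\,d\theta\gs P/2.
\end{equation}
Next consider a step that raises $L$, and those $\theta$ for which $\theta'=(1+\theta)a'/b$ lies in $[-2,2]$. They satisfy
$|1+\theta|\ls8b<1/2$. At the image of $(x,y)\in A$ the maximized function has the value
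$$
L+b(7+y+\theta'x)\gs L+5b.
$$
On the old tent its values are at most $L+|1+\theta|a\ls L+4b$, because it decreases along the right side of the roof and
$a\ls2a'$. So every point of the copy beats all points that precede the copy. While the copy is being listed, the argument
maximum therefore follows that of $A$ for the slope $\theta'$. This part of the path contributes $a'^2v_A(\theta')$ to
$v_B(\theta)$. Its integral in $\theta$ is
$$
a'b\int_{-2}^2v_A(\theta')\,d\theta'\gs\frac{CH}{H+7}\,a'h.
$$
The numbers $a'h$ add up to $1/2-h/4$ over a phase. The mirror steps give the same amount for $|\theta-1|<1/2$. Contributions
of different steps add, since they come from disjoint parts of the sequence. They concern only slopes with
$1/2<|\theta|<3/2$, so together with (\ref{coarse})
$$
\int_{-2}^2v_B(\theta)\,d\theta\gs P\Big(\frac{CH}{H+7}\Big(1-\frac h2\Big)+\frac12\Big).
$$
Choose $H$ and $m$ so large that the bracket is at least $C+2/5$. For all large $P$ the integral is then at least
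$(C+1/3)(P+1)$, as required.
\end{proof}

\noindent
The function $v_A$ may be large only on a small set of slopes. We spread it over all directions by placing small copies of
$A$ around a circle. Write $e_\phi=(\sin\phi,\cos\phi)$ and $e'_\phi=(\cos\phi,-\sin\phi)$.

\begin{lema}\label{lem7}
Let $1\ls r_0<r_0+\eta\ls2$. Every finite sequence in the disc $\{|t|\ls r_0\}$ has a finite continuation in
$\{|t|\ls r_0+\eta\}$ with the following property. For every $\phi$ there are indices $n_0<n_1<\ldots$ in the added part
such that the running maximizer $\tau_n$ of $\langle e_\phi,\cdot\rangle$ satisfies
$\sum_l|\tau_{n_l}-\tau_{n_{l-1}}|^2\gs1$.
\end{lema}
\begin{proof}
Take $A$ from Lemma \ref{lem6} with $C=200/\eta$, and let $\va=\pi/(5k)$ for a large integer $k$. Suppose that all points
listed so far have norm at most $r\in[1,2]$. A round with phase $\omega$ appends, one after another, the $k$ images of $A$
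under
$$
(x,y)\mapsto\va x\,e'_\beta+(r+\va^2(y+3))e_\beta,\qquad\beta=\omega+10\va j,\quad0\ls j<k.
$$
The points of such a copy have norm at most $r+5\va^2$ and make an angle at most $\va$ with $e_\beta$.
\smallskip

\noindent
Suppose that $|\phi-\beta|\ls\arctan\va$ and put $\theta=\va^{-1}\tan(\phi-\beta)\in[-1,1]$. On the copy at $\beta$ the function
$\langle e_\phi,\cdot\rangle$ equals
$$
\cos(\phi-\beta)\,(r+\va^2(3+y+\theta x))\gs(1-\va^2/2)(r+2\va^2)>r.
$$
On the other copies of the round it is at most $(r+5\va^2)\cos8\va$, which is less than $r$ for small $\va$. On the older
points it is at most $r$. So this copy provides squared increments whose sum is at least $\va^2v_A(\theta)$.
\smallskip

\noindent
Let $U$ be the function of period $10\va$ that equals $v_A(\va^{-1}\tan\psi)$ for $|\psi|\ls\arctan\va$ and vanishes on the
rest of $[-5\va,5\va]$. We have shown that for every $\phi$ the round provides at least $\va^2U(\phi-\omega)$. The mean of
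$U$ over a period is
$$
\frac1{10}\int_{-1}^1\frac{v_A(\theta)}{1+\va^2\theta^2}\,d\theta\gs\frac C{20}.
$$
Its total variation over a period is a number $c_A$ that does not depend on $\va$.
\smallskip

\noindent
Perform $m=\lfloor\eta/(5\va^2)\rfloor$ rounds with phases $10\va i/m$, $1\ls i\ls m$. We start from $r=r_0$ and increase $r$
by $5\va^2$ after each round, so all points have norm at most $r_0+\eta$. Comparing the Riemann sum with the integral we get,
for every $\phi$,
$$
\va^2\sum_{i=1}^mU(\phi-10\va i/m)\gs\va^2(mC/20-c_A).
$$
As $k\ra\infty$ the right side tends to $\eta C/100=2$, so it exceeds $1$ for large $k$.
\end{proof}

\noindent
Start with the single point $0$ and $r_0=1$, and apply Lemma \ref{lem7} successively with $\eta=1/2,1/4,\ldots$. We obtain a
sequence in the disc of radius $2$. For every $g\neq0$ each stage adds at least $1$ to the supremum in Theorem \ref{theo6},
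which is therefore infinite. On the other hand, by Corollary \ref{cor1} the sum of squared increments along any fixed
subsequence has finite mean.

\end{document}
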